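# A Short Proof of the Linear Convergence of DCA-based Algorithms to Weak/Standard D-stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a convex function minus a finite maximum of smooth convex functions. Dong and Tao proved that two difference-of-convex algorithms for this problem converge linearly, to a weak and a standard d(irectional)-stationary point respectively. They assume an error bound, separation of isocost surfaces and local linear regularity. We give one short, self-contained proof of both results under the same hypotheses. The hypotheses give a contraction inequality for the optimal value of the convex subproblem near a single point, and this inequality places the iterates in nested balls with geometrically decreasing radii. As by-products, linear regularity is needed at only one accumulation point, and the objective values of the second algorithm converge Q-linearly rather than just R-linearly.

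**Keywords** Difference-of-convex programming · Directional stationarity · Linear convergence · Error bound

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

Difference-of-convex (DC) programs whose subtracted part is a finite maximum arise in sparse estimation. For such programs the classical DC algorithm (DCA) guarantees only criticality. Pang, Razaviyayn and Alvarado [1] therefore proposed a variant, ε-DCA, whose accumulation points are d-stationary. Dong and Tao [2] analyzed ε-DCA together with sDCA, the version of DCA that always uses an active gradient. Their main result [2, Theorems 4.2 and 5.3] is that both methods converge linearly under conditions modelled on those of Luo and Tseng [3].

The proof in [2] passes through fourteen auxiliary results. It first studies the set of all accumulation points and makes the regularity constants uniform on that set by a finite covering. It then builds projected sequences and shows that they are eventually well defined, close to the iterates, and at the right objective level. Most of this is done separately for each algorithm.

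The purpose of this paper is to prove both theorems without these constructions. Let $E_i(x)$ be the optimal value of the $i$-th convex subproblem at $x$. The proof has two steps.

1. Near a given point $\bar x$, every index $i$ active at $x$ satisfies $E_i(x)-F(\bar x)\le\rho^2(F(x)-F(\bar x))$ with $\rho<1$. No algorithm or sequence enters this step.
2. If $\bar x$ is an accumulation point, this inequality makes certain balls centered at the iterates nested. The nesting shows at once that the iterates stay near $\bar x$, converge to it, and do so linearly.

We use only elementary facts about convex and smooth functions, and no result of [2].

Section 2 fixes the setting and reviews earlier work. Section 3 collects the properties of $E_i$. Section 4 carries out the two steps and applies them to sDCA, and Section 5 applies them to ε-DCA. Section 6, which is not needed for the proof, discusses the assumptions. Section 7 concludes.

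## 2 Setting, Terminology and Related Work

The problem is

$$\min_{x\in X}\ F(x):=H(x)-G(x),\qquad G(x):=\max_{1\le i\le m}g_i(x).\tag{1}$$

The standing assumption of [2] is in force throughout.

**Assumption 1**

(a) $X\subseteq\mathbb R^n$ is nonempty, closed and convex.

(b) $H$ and the $g_i$ are proper closed convex functions, finite on an open set containing $X$. Each $g_i$ is differentiable at the points of $X$, and $\nabla g_i$ is $L_i$-Lipschitz on $X$.

(c) $H$ and the $g_i$ are strongly convex with parameter $\sigma>0$.

(d) On $X$, the function $F$ is bounded below and has bounded sublevel sets.

By (b), all these functions are continuous on $X$. Put $L:=\max_iL_i$ and $F_i:=H-g_i$, so that $F=\min_iF_i$. Let $\iota_X$ be the indicator function of $X$, and define

$$\Omega_i:=\{x\in X:\nabla g_i(x)\in\partial(H+\iota_X)(x)\},\quad D_i:=\{x\in X:F_i(x)=F(x)\},\quad S_i:=\Omega_i\cap D_i.$$

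Each $D_i$ is closed. The ε-active and active index sets are

$$\mathcal M_\varepsilon(x):=\{i:g_i(x)\ge G(x)-\varepsilon\},\qquad \mathcal M(x):=\mathcal M_0(x).$$

A point $x\in X$ is *weak d-stationary* if $x\in S_i$ for some $i$, and *d-stationary* if $x\in S_i$ for all $i\in\mathcal M(x)$. It is *$A_\varepsilon$-stationary* [2] if

$$\nabla g_i(x)\in\partial_{G(x)-g_i(x)}(H+\iota_X)(x)\tag{2}$$

for all $i\in\mathcal M_\varepsilon(x)$. Here $v\in\partial_\alpha f(x)$ means that $f(y)\ge f(x)+v^\top(y-x)-\alpha$ for all $y$. An $A_\varepsilon$-stationary point is d-stationary. An equivalent notion appears in [4].

A nonnegative sequence $\{a_k\}$ converges to zero *Q-linearly* if $a_{k+1}\le qa_k$ for some $q\in(0,1)$ and all large $k$. A sequence converges *R-linearly* if its distance to the limit is $O(q^k)$ for some such $q$.

After [2], the closest work is that of Tao and Li [5]. They treat the same algorithms and extrapolated versions, without linear regularity, under piecewise error bound and isocost conditions. Only the abstract of [5] was available to us, so we do not compare the proofs line by line. Another approach uses Łojasiewicz inequalities for the pieces $F_i$. Le Thi, Huynh and Pham Dinh [6, Theorem 3.3] obtain convergence of the whole sequence in this way, also by covering the accumulation set. Li and Pong [7] derive such inequalities from error bounds and separation, and extend them to finite minima. The hypotheses of [2], however, imply neither a Łojasiewicz inequality for $F_i$ nor separation of its values on $\Omega_i$ (Example 6.1).

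Several of our ingredients are known.

- Combining an error bound with a cost-to-go estimate and sufficient decrease is due to Luo and Tseng [3]. We retain this from [2], along with the form of the contraction factor.
- The function $E_i$ is a version of the forward-backward envelope [8, 9, 10]. Our contraction inequality is a local, piecewise form of the proximal Polyak–Łojasiewicz inequality, which Karimi, Nutini and Schmidt [11] relate to error bounds.
- Proving stationarity by passing to the limit in the subproblem follows [1, 2].
- Trapping the iterates near one accumulation point is an idea from Kurdyka–Łojasiewicz theory [12]; see also the proofs of [9, Theorem 3.3] and [10, Proposition 3.2]. We replace the summation used there by an inclusion of balls, in the spirit of the nested sets behind Ekeland's principle [13].

## 3 Preliminaries on the Subproblem Value

For $x,y\in X$, let

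$$U_i(y;x):=H(y)-g_i(x)-\nabla g_i(x)^\top(y-x),\qquad Q(y,x):=F(y)+\frac\sigma2\|y-x\|^2.$$

The strongly convex function $U_i(\cdot\,;x)$ has a unique minimizer $T_i(x)$ over $X$. Put

$$E_i(x):=\min_{y\in X}U_i(y;x),\qquad r_i(x):=\|T_i(x)-x\|.$$

**Lemma 3.1** *For every $i$ and all $x,y\in X$:*

*(i) $Q(T_i(x),x)\le E_i(x)\le F_i(x)-\frac\sigma2r_i(x)^2$;*

*(ii) $E_i(x)\le F_i(y)+\frac L2\|y-x\|^2$;*

*(iii) $E_i$ is upper semicontinuous on $X$;*

*(iv) (2) holds if and only if $E_i(x)\ge F(x)$. In particular, $S_i=\{x\in D_i:E_i(x)\ge F(x)\}$, and $S_i$ is closed.*

*Proof* The difference $U_i(y;x)-F_i(y)$ is the linearization error of $g_i$, so

$$F_i(y)+\frac\sigma2\|y-x\|^2\le U_i(y;x)\le F_i(y)+\frac L2\|y-x\|^2.$$

The upper bound gives (ii). The lower bound at $y=T_i(x)$, with $F\le F_i$, gives the first half of (i). Since $T_i(x)$ minimizes a $\sigma$-strongly convex function over $X$, we also have $F_i(x)=U_i(x;x)\ge E_i(x)+\frac\sigma2r_i(x)^2$.

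Assertion (iii) holds because $E_i$ is an infimum of continuous functions of $x$. Both conditions in (iv) say that

$$H(y)\ge H(x)+\nabla g_i(x)^\top(y-x)-(G(x)-g_i(x))\qquad\text{for all }y\in X.$$

For $x\in D_i$ this means $x\in\Omega_i$. Closedness of $S_i$ now follows from (iii). □

## 4 Linear Convergence of sDCA

> **Algorithm 1 (sDCA)** Start from $x^0\in X$. For $k=0,1,\dots$, pick any $i_k\in\mathcal M(x^k)$ and set $x^{k+1}:=T_{i_k}(x^k)$.

We say that *local linear regularity* (LLR) holds at $\bar x\in X$ if there is $\eta\ge1$ such that, for each $i$ with $\bar x\in S_i$,

$$\operatorname{dist}(x,S_i)\le\eta\operatorname{dist}(x,\Omega_i)\qquad\text{for all }x\in D_i\text{ near }\bar x.$$

The hypotheses of [2] are the following.

**Assumption 2** In (A) and (B), $i$ ranges over the indices with $S_i\neq\emptyset$.

(A) For each $\zeta\ge\inf_XF$ there are $\tau,\varepsilon_0>0$ such that $\operatorname{dist}(x,\Omega_i)\le\tau r_i(x)$ whenever $x\in D_i$, $F(x)\le\zeta$ and $r_i(x)\le\varepsilon_0$.

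(B) There is $\mu>0$ such that $F(x)=F(y)$ whenever $x,y\in S_i$ and $\|x-y\|<\mu$.

(C) LLR holds at every weak d-stationary point.

At all other points LLR holds vacuously.

**Lemma 4.1 (Contraction)** *Suppose that Assumptions 2(A) and 2(B) hold, and that LLR holds at $\bar x\in X$. Then there are $\rho\in(0,1)$ and a neighborhood $V$ of $\bar x$ such that*

$$E_i(x)-F(\bar x)\le\rho^2\big(F(x)-F(\bar x)\big)\qquad\text{for all }i\text{ and all }x\in D_i\cap V.\tag{3}$$

*Proof* Take $\tau,\varepsilon_0$ from (A) with $\zeta=F(\bar x)+1$. Set $M:=L\eta^2\tau^2/\sigma$ and $\rho^2:=M/(1+M)$. Then (3) is a rearrangement of

$$E_i(x)-F(\bar x)\le M\big(F(x)-E_i(x)\big),\tag{4}$$

whose right side is nonnegative on $D_i$ by Lemma 3.1(i). There are finitely many indices, so it suffices to fix $i$ and prove (4) for $x\in D_i$ near $\bar x$.

Suppose first that $\bar x\notin S_i$. By Lemma 3.1(iv), either $\bar x\notin D_i$ or $E_i(\bar x)<F(\bar x)$. In the first case a neighborhood of $\bar x$ misses $D_i$. In the second, the left side of (4) is negative near $\bar x$ by upper semicontinuity.

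Now let $\bar x\in S_i$, and let $y$ be a point of $S_i$ nearest to $x$. For $x$ near $\bar x$ we have $F(x)\le\zeta$ and $\|y-\bar x\|\le2\|x-\bar x\|<\mu$. Hence $F_i(y)=F(y)=F(\bar x)$ by (B). Moreover,

$$\|x-y\|\le\eta\tau r_i(x).$$

This follows from LLR and (A) if $r_i(x)\le\varepsilon_0$. Otherwise it follows from $\|x-y\|\le\|x-\bar x\|\le\eta\tau\varepsilon_0$, which holds for $x$ near $\bar x$. Parts (ii) and (i) of Lemma 3.1 now give

$$E_i(x)-F(\bar x)\le\frac L2\|x-y\|^2\le M\,\frac\sigma2r_i(x)^2\le M\big(F(x)-E_i(x)\big).\qquad\square$$

For a sequence $\{x^k\}\subseteq X$, write $Q_k:=Q(x^k,x^{k-1})$. The rate analysis uses only one property of the algorithms:

$$\text{for every }k,\qquad Q_{k+1}\le E_i(x^k)\quad\text{for some }i\in\mathcal M(x^k).\tag{5}$$

By Lemma 3.1(i), this property implies

$$F(x^{k+1})\le Q_{k+1}\le F(x^k).\tag{6}$$

Such a sequence therefore has an accumulation point, by Assumption 1(d). For any accumulation point $\bar x$, continuity shows that $F(x^k)$ decreases to $F^*:=F(\bar x)$.

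**Lemma 4.2 (Nested balls)** *Let $\{x^k\}$ satisfy (5), and let (3) hold at one of its accumulation points $\bar x$. Then $F(x^k)-F^*$ and $Q_k-F^*$ converge to zero Q-linearly with factor $\rho^2$, and $\|x^k-\bar x\|=O(\rho^k)$.*

*Proof* Let $B_k$ be the closed ball with center $x^k$ and radius

$$R_k:=\frac1{1-\rho}\sqrt{\frac2\sigma\big(F(x^k)-F^*\big)}.$$

If $x^k\in V$, then (5) and (3) give

$$\big(F(x^{k+1})-F^*\big)+\frac\sigma2\|x^{k+1}-x^k\|^2=Q_{k+1}-F^*\le\rho^2\big(F(x^k)-F^*\big).\tag{7}$$

Both terms on the left are nonnegative, so each is at most the right side. Thus

$$R_{k+1}\le\rho R_k\qquad\text{and}\qquad\|x^{k+1}-x^k\|\le(1-\rho)R_k,$$

and hence $B_{k+1}\subseteq B_k$.

Since $R_k\to0$ and $\bar x$ is an accumulation point, some $B_K$ lies in $V$. By induction,

$$V\supseteq B_K\supseteq B_{K+1}\supseteq\cdots,$$

and (7) holds for all $k\ge K$. Each of these closed balls contains all later iterates, and therefore contains $\bar x$. So $\|x^k-\bar x\|\le R_k\le\rho^{k-K}R_K$. Both Q-linear rates follow from (7), because $F(x^k)\le Q_k$ for every $k\ge1$. □

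We can now prove [2, Theorem 4.2].

**Theorem 4.1** *Let Assumption 2 hold, and let $\{x^k\}$ be generated by Algorithm 1. Then:*

*(i) $F(x^k)-F^*$ converges to zero Q-linearly;*

*(ii) $\{x^k\}$ converges R-linearly to a weak d-stationary point $\bar x$, and $\bar x\in\Omega_i\cap D_i$ for every index $i$ that is chosen infinitely often.*

*Proof* Lemma 3.1(i) gives (5) with $i=i_k$. Apply Lemmas 4.1 and 4.2 at any accumulation point $\bar x$ to obtain both rates.

Suppose that $i_k=i$ for infinitely many $k$, as is the case for at least one $i$. For these $k$ we have $x^k\in D_i$ and $E_i(x^k)\ge Q_{k+1}\ge F(\bar x)$. In the limit, Lemma 3.1(iii) and (iv) give $\bar x\in S_i$. □

## 5 Linear Convergence of ε-DCA

> **Algorithm 2 (ε-DCA)** Fix $\varepsilon>0$ and start from $x^0\in X$. For $k=0,1,\dots$, let $x^{k+1}$ minimize $Q(\cdot,x^k)$ among the points $T_i(x^k)$ with $i\in\mathcal M_\varepsilon(x^k)$.

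For this algorithm, Dong and Tao weaken Assumption 2(C) as follows.

**Assumption 3** LLR holds at every point that is $A_{\varepsilon'}$-stationary for all $\varepsilon'\in(0,\varepsilon)$.

The next result is [2, Theorem 5.3], with the rate in (ii) improved from R-linear to Q-linear.

**Theorem 5.1** *Let Assumptions 2(A), 2(B) and 3 hold, and let $\{x^k\}$ be generated by Algorithm 2. Then:*

*(i) $Q(x^k,x^{k-1})-F^*$ converges to zero Q-linearly;*

*(ii) $F(x^k)-F^*$ converges to zero Q-linearly;*

*(iii) $\{x^k\}$ converges R-linearly to a point that is $A_{\varepsilon'}$-stationary for every $\varepsilon'\in(0,\varepsilon)$.*

*Proof* The update rule and Lemma 3.1(i) give

$$Q_{k+1}\le Q(T_i(x^k),x^k)\le E_i(x^k)\qquad\text{for all }i\in\mathcal M_\varepsilon(x^k).$$

In particular, (5) holds. Let $\bar x$ be an accumulation point, and let $i\in\mathcal M_{\varepsilon'}(\bar x)$ with $\varepsilon'<\varepsilon$. Whenever $x^k$ is close to $\bar x$, we have $i\in\mathcal M_\varepsilon(x^k)$ and hence $E_i(x^k)\ge Q_{k+1}\ge F(\bar x)$. Upper semicontinuity yields $E_i(\bar x)\ge F(\bar x)$.

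By Lemma 3.1(iv), $\bar x$ is therefore $A_{\varepsilon'}$-stationary for every $\varepsilon'\in(0,\varepsilon)$. So LLR holds at $\bar x$, and Lemmas 4.1 and 4.2 give all three rates. □

## 6 Discussion of the Assumptions

Both proofs use LLR at just one accumulation point. They also cover a variant without LLR, in the spirit of [5].

**Remark 6.1** Keep Assumption 2(A). In place of (B) and LLR, suppose that each $F_i$ is locally constant on the whole of $\Omega_i$. The set $\Omega_i=\{x\in X:E_i(x)\ge F_i(x)\}$ is closed. In the proof of Lemma 4.1, take $y$ nearest to $x$ in $\Omega_i$ instead of $S_i$, and put $\eta=1$. Again $F_i(y)=F(\bar x)$ and $\|x-y\|\le\tau r_i(x)$. Hence (3) and the conclusions of both theorems hold.

Two examples show that this variant does not contain the theorems of [2], and that LLR cannot simply be deleted from Theorem 4.1. Both use

$$f(x):=x^2\exp(2-2\sin\ln x-2\cos\ln x)\quad(x>0),\qquad f(0):=0,\qquad c_j:=e^{-2\pi j}.$$

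For $x>0$ we have $f(x)>x^2/3$, the second derivative $f''$ is bounded, and

$$f'(x)=\frac{2f(x)}x\,(1-\cos\ln x+\sin\ln x).$$

In particular, $f'(c_j)=0$ and $f(c_j)=c_j^2$.

In each example we specify $F_1,F_2$ on $\mathbb R$ and choose $a>0$ so that both derivatives are $(a/2)$-Lipschitz. We then set $H(x)=ax^2/2$ and $g_i=H-F_i$. Assumption 1 holds, and $T_i(x)$ is the projection of $x-F_i'(x)/a$ onto $X$.

**Example 6.1** Let $X=[-1,1]$. Let $F_1(x)=x^2/3$ for $x\le0$ and $F_1(x)=f(x)$ for $x>0$, and let $F_2(x)=F_1(-x)$. Then $D_1=[-1,0]$, $D_2=[0,1]$ and $S_1=S_2=\{0\}$. For $x\in D_i$,

$$\operatorname{dist}(x,S_i)=\operatorname{dist}(x,\Omega_i)=|x|=\tfrac{3a}2r_i(x),$$

so Assumption 2 holds. But the points $c_j\in\Omega_1$ tend to $0$ and satisfy $F_1(c_j)>F_1(0)$. Thus $F_1$ is not locally constant on $\Omega_1$, and it satisfies no Łojasiewicz inequality at $0$.

**Example 6.2** Let $X=[0,1]$, $F_1(x)=f(|x|)$ and $F_2(x)=x^2e^{-|x|}$. On $X$ we have $F_2'(x)\ge x/3$. A nonzero $x\in D_1$ has the form $c_je^s$ with $0<s<\pi/2$. Since $1-\cos s+\sin s\ge s$ in this range,

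$$F_1'(x)\ge\tfrac23xs\ge\tfrac23(x-c_j)>0.$$

It follows that $T_i(x)=x-F_i'(x)/a\in[x/2,x)$ for nonzero $x\in D_i$, that $S_1=S_2=\{0\}$, and that (A) and (B) hold. Start Algorithm 1 at $x^0=1$. The iterates are positive and decreasing. Their limit is a zero of some $F_i'$ in $D_i$, so it is $0$.

Fix an integer $N\ge1$. For all large $j$, only the index $1$ is active on $[(1+2^{-N})c_j,\,4c_j]$, because $\ln4<\pi/2$. Some iterate lies in $[2c_j,4c_j]$, since each step at most halves $x$. From there, each step with index $1$ at most halves $x-c_j$. Hence at least $N$ iterates lie in $(c_j,4c_j]$.

Since $N$ is arbitrary, the number of iterates exceeding $e^{-2\pi j}$ is not $O(j)$. So $\{x^k\}$ does not converge R-linearly. Neither does $\{F(x^k)\}$, because $F(x)\ge x^2/3$ on $X$.

## 7 Conclusions

Both linear convergence theorems of Dong and Tao follow from a local contraction inequality for the subproblem value and an inclusion of balls. The argument needs no covering of the accumulation set, no projected sequences and no separate rate analysis for ε-DCA. Its rate conclusions apply to any method that satisfies (5).

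## References

1. Pang, J.S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. 42, 95–118 (2017)
2. Dong, H., Tao, M.: On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming. J. Optim. Theory Appl. 189, 190–220 (2021)
3. Luo, Z.Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. 46–47, 157–178 (1993)
4. Lu, Z., Zhou, Z., Sun, Z.: Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization. Math. Program. 176, 369–401 (2019)
5. Tao, M., Li, J.N.: Error bound and isocost imply linear convergence of DCA-based algorithms to d-stationarity. J. Optim. Theory Appl. 197, 205–232 (2023)
6. Le Thi, H.A., Huynh, V.N., Pham Dinh, T.: A unified approach for finding directional stationary points of DC programs. arXiv:2605.15838 (2026)
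7. Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18, 1199–1232 (2018)
8. Patrinos, P., Bemporad, A.: Proximal Newton methods for convex composite optimization. In: Proc. 52nd IEEE Conference on Decision and Control, 2358–2363 (2013)
9. Liu, T., Pong, T.K.: Further properties of the forward-backward envelope with applications to difference-of-convex programming. arXiv:1605.00201 (2016)
10. Zhu, D., Deng, S., Li, M., Zhao, L.: Level-set subdifferential error bounds and linear convergence of variable Bregman proximal gradient method. arXiv:2008.13627 (2020)
11. Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636 (2016)
12. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. Math. Program. 137, 91–129 (2013)
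13. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324–353 (1974)
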